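# Stationarity in Distributional Minimax Optimization with a Weak or Absent Log-Sobolev Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of making the squared Wasserstein gradient at most $\epsilon$ in distributional minimax problems with KL regularization at temperature $\tau$. For minimization, this takes polynomial time without any log-Sobolev inequality. For zero-sum games on $\mathbb R^d$ whose payoff, gradient and Hessian are bounded by one, we give algorithms using

$$\mathrm{poly}(d,1/\tau,1/\epsilon)\cdot\min\{1/\alpha,\ e^{\tilde O(1/\epsilon)}\}$$

queries, where $\alpha$ is a uniform log-Sobolev constant for just one player. The second bound extends, as a count of stochastic oracle calls independent of $d$ and $\tau$, to bounded smooth convex-concave functionals. For small $\epsilon$, $\tau\le\epsilon^{40}$ and $d\ge\tau^{-3}$, we prove a lower bound for all randomized algorithms that matches up to polynomial factors, a factor $\alpha^{o(1)}$, and logarithms in the exponent. It holds even when both players satisfy the inequality. The hardness comes from entropy: for the same class of games, $O(1/\epsilon)$ queries suffice when $\tau d\ll\epsilon$.

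## 1. Introduction

We consider the problem

$$\min_\mu\max_\nu\ E(\mu,\nu):=J(\mu,\nu)+\tau\mathsf{KL}(\mu|\rho)-\tau\mathsf{KL}(\nu|\rho),\tag{1}$$

where $J$ is convex-concave and $\rho$ is the standard Gaussian. It covers mixed equilibria of zero-sum games and adversarial training of mean-field networks.

Liu et al. (2025) analyze mean-field Langevin stochastic descent-ascent for (1). They report a complexity of $O(\frac{d}{\epsilon\tau^4\alpha^4}\log\frac1\epsilon)$ for global optimality, assuming that all Gibbs responses of both players satisfy a log-Sobolev inequality (LSI) with constant $\alpha$. In its dependence on $\epsilon$, this matches distributional minimization. However, the constant available for a general payoff bounded by one is $\alpha=e^{-2/\tau}$, so the dependence on $\alpha$ usually dominates.

In minimization, the LSI is needed only for global optimality. Without it, Langevin methods still reach a distribution with small Wasserstein gradient in polynomial time. In the minimax analysis, the LSI also sets the timescale ratio that stabilizes the dynamics. This suggests the following question:

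*Does a distributional minimax algorithm need a log-Sobolev inequality merely to reach stationarity, and how must its cost depend on the constant?*

### 1.1. Related Work

**Distributional Minimax Optimization.** Hsieh et al. (2019) and Domingo-Enrich et al. (2020) proposed sampling and particle methods for mixed equilibria. The global rates of Lu (2023), Kim et al. (2024) and Liu et al. (2025) use an LSI for both players. Single-timescale dynamics converge locally (Seo et al., 2026; Wang & Chizat, 2026) but can oscillate (Mourrat & Pillaud-Vivien, 2026). That counterexample concerns one dynamics, whereas our lower bound concerns all algorithms.

**Stationarity in Sampling.** Balasubramanian et al. (2022) proposed relative Fisher information as a stationarity criterion. Chewi & Wibisono (2026) obtain the nearly optimal dependence on accuracy using the proximal sampler (Lee et al., 2021; Chen et al., 2022). Our Lemma 1 is a variant of their one-step estimate, arranged for use in online learning.

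**Euclidean Minimax Optimization.** A one-sided Polyak-Łojasiewicz condition makes stationarity tractable (Nouiehed et al., 2019). Without such structure, pure stationary points require exponentially many queries, under joint constraints (Daskalakis et al., 2021) and under product constraints (Bernasconi et al., 2026). Those results do not cover mixed strategies or entropy. Tractable relaxations such as that of Cai et al. (2024) let the players correlate, which (1) does not.

**Techniques.** Our nested algorithm is inspired by the multiscale swap-regret reductions of Dagan et al. (2024) and Peng & Rubinstein (2024). The lower bound borrows games in which later discoveries beat earlier ones (Hazan & Koren, 2016), hidden random directions (Carmon et al., 2020), and heavy paths in dyadic trees from private threshold learning (Kaplan et al., 2020).

### 1.2. Main contributions

- **No LSI.** For bounded smooth convex-concave functionals, $\exp(O(\frac1\epsilon\log\frac1\epsilon))$ stochastic oracle calls give an $\epsilon$-stationary pair in every dimension and at every $\tau\in(0,1]$ (Theorem 1).
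- **One-sided LSI.** For bounded smooth games, an LSI for one player gives a query complexity linear in $1/\alpha$ (Theorem 2).
- **Lower bound.** For small $\epsilon$, $\tau\le\epsilon^{40}$ and $d\ge\tau^{-3}$, the better of these two algorithms is essentially optimal (Theorem 3). In this regime, distributional minimax optimization is exponentially harder than distributional minimization.

The upper bounds concern a randomly selected iterate of new algorithms. They do not assert global optimality.

## 2. Preliminaries

### 2.1. Problem Setup

All strategies are probability measures on $\mathbb R^d$ with finite second moment. We take $\tau\in(0,1]$ and $\epsilon\in(0,1/2)$, and write $\langle U,\mu\rangle=\int U\,d\mu$. The letters $c,C$ denote positive absolute constants. Let

$$\mathcal F=\{U\in C^2(\mathbb R^d):\ \|\nabla U\|\le1,\ \|\nabla^2U\|_{\rm op}\le1\}.$$

The first variations of $J$ are $V[\mu,\nu]=\frac{\delta J}{\delta\mu}$ and $W[\mu,\nu]=\frac{\delta J}{\delta\nu}$. The initial gap is $\Delta=\sup_\nu E(\rho,\nu)-\inf_\mu E(\mu,\rho)$. If $|J|\le1$, then $\Delta\le2$.

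### 2.2. Gibbs Distributions and the Log-Sobolev Inequality

Let $\pi_U\propto e^{-U/\tau}\rho$ and $I(\mu|\pi)=\mathbb E_\mu\|\nabla\log\frac{d\mu}{d\pi}\|^2$. The squared Wasserstein gradient of $E$ is

$$D(\mu,\nu)=\tau^2I(\mu\,|\,\pi_{V[\mu,\nu]})+\tau^2I(\nu\,|\,\pi_{-W[\mu,\nu]}).$$

It vanishes exactly at the saddle point. A random pair is *$\epsilon$-stationary* if $\mathbb E D(\mu,\nu)\le\epsilon$.

A measure $\pi$ satisfies LSI($\alpha$), with $\alpha\in(0,1]$, if $\mathsf{KL}(\cdot|\pi)\le I(\cdot|\pi)/(2\alpha)$. The minimizing player satisfies LSI($\alpha$) if every $\pi_{V[\mu,\nu]}$ does. The maximizing player satisfies it if every $\pi_{-W[\mu,\nu]}$ does.

### 2.3. Proximal Steps

For $U\in\mathcal F$, draw $\theta\sim\mu$, then $z\sim N(\theta,\frac\tau{10}I)$, and then $\theta^+$ from

$$\kappa_U(\theta^+|z)\propto\exp\Big(-\frac{U(\theta^+)+5\|\theta^+-z\|^2}{\tau}\Big)\rho(\theta^+).$$

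Let $P_U\mu$ be the law of $\theta^+$. This is one step of the proximal sampler. The Hessian of $-\log\kappa_U(\cdot|z)$ lies between $9/\tau$ and $12/\tau$, so the step is a well-conditioned log-concave sampling problem.

## 3. Main Results

### 3.1. Assumptions

**Assumption 1** (Regularity). $J$ is convex-concave, and $V[\mu,\nu],W[\mu,\nu]\in\mathcal F$. Replacing $(\mu,\nu)$ by $(\mu',\nu')$ changes each of $\nabla V$ and $\nabla W$ by at most $\mathsf W_2(\mu,\mu')+\mathsf W_2(\nu,\nu')$ in supremum norm.

**Assumption 2** (Stochastic oracle). Given $(\mu,\nu)$, an oracle returns fresh random functions $\hat V,\hat W\in\mathcal F$ whose gradients are unbiased for $\nabla V[\mu,\nu]$ and $\nabla W[\mu,\nu]$.

### 3.2. Convergence Analysis

Both algorithms are built from one routine. It takes a measure $\mu$ and a possibly randomized *response rule* $\mathrm{Resp}$ for the maximizing player.

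**Algorithm 1** $\mathrm{Round}(\mu,\mathrm{Resp})$, with $T\ge2$

1. Set $U_0=0$.
2. For $t=1,\dots,T$, set $\mu_t=P_{U_{t-1}}\mu$ and $\nu_t=\mathrm{Resp}(\mu_t)$. Draw $\hat V_t$ at $(\mu_t,\nu_t)$ and set $U_t=\frac1t\sum_{s\le t}\hat V_s$.
3. Set $\bar\nu=\frac1T\sum_t\nu_t$. Let $\hat V,\hat W$ be averages of $T$ fresh oracle outputs at $(\mu,\bar\nu)$.
4. Return $\mu^+=P_{\hat V}\mu$ and $\nu^+=P_{-\hat W}\bar\nu$.

Every $\mu_t$ is one step away from the same $\mu$. This makes step 2 a follow-the-leader method over kernels, as we now explain.

Fix $\mu$ with $\mathsf{KL}(\mu|\rho)<\infty$. Let $m$ be the law of $z$ in Section 2.3, and let $\kappa^\mu$ be the conditional law of $\theta$ given $z$. Let $\tilde\rho$ be the law of $(z,\theta)$ when $\theta\sim\rho$. For kernels $\kappa,\kappa'$ from $z$ to $\theta$, define

$$K(\kappa)=\tau\mathsf{KL}(m\otimes\kappa\,|\,\tilde\rho),\qquad \Psi_U(\kappa)=\langle U,m\kappa\rangle+K(\kappa),$$

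$$\mathsf d(\kappa,\kappa')^2=\mathbb E_{z\sim m}\mathsf W_2^2\big(\kappa(\cdot|z),\kappa'(\cdot|z)\big),$$

where $m\kappa$ is the $\theta$-marginal. Data processing gives $K(\kappa)\ge\tau\mathsf{KL}(m\kappa|\rho)$, with equality for $\kappa^\mu$. Also, $\mathsf W_2(m\kappa,m\kappa')\le\mathsf d(\kappa,\kappa')$.

**Lemma 1.** *Let $U\in\mathcal F$ and $r=\mathsf d(\kappa^\mu,\kappa_U)$. Then:*

*(a) $\Psi_U(\kappa)\ge\Psi_U(\kappa_U)+\frac92\mathsf d(\kappa,\kappa_U)^2$ for every $\kappa$;*

*(b) $\tau^2I(P_U\mu|\pi_U)\le100r^2$;*

*(c) $\tau\mathsf{KL}(P_U\mu|\rho)\le\tau\mathsf{KL}(\mu|\rho)+1$.*

**Proposition 1.** *Suppose Assumptions 1–2 hold and the outputs of $\mathrm{Resp}$ in the round have bounded KL divergence from $\rho$. Then*

$$\mathbb E\,E(\mu,\nu^+)\ \ge\ \mathbb E\,\frac1T\sum_{t=1}^TE(\mu_t,\nu_t)+c\,\mathbb E D(\mu^+,\nu^+)-C\frac{\log T}T.$$

Thus a round either finds a nearly stationary pair or produces a response that earns more than the given rule did. No accuracy is required of that rule. We use this in two ways.

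- **Nested scheme.** Set $\mathrm{Resp}_0\equiv\rho$, and let $\mathrm{Resp}_j(\mu)$ be the measure $\nu^+$ returned by $\mathrm{Round}(\mu,\mathrm{Resp}_{j-1})$. Run $\mathrm{Resp}_n(\rho)$. Choose $j\in\{1,\dots,n\}$ uniformly, and output $(\mu^+,\nu^+)$ from a uniformly chosen call of $\mathrm{Resp}_j$.
- **Sequential scheme.** Run $n$ rounds with a fixed rule $\mathrm{Resp}$. Start the first at $\rho$, and each later one at a uniformly chosen $\mu_t$ of the preceding round. Output $(\mu^+,\nu^+)$ from a uniformly chosen round.

**Theorem 1.** *Suppose Assumptions 1–2 hold.*

*(a) The nested scheme makes at most $4T^n$ oracle calls and achieves $\mathbb ED\le C(\frac\Delta n+\frac{\log T}T)$. Hence $\exp(C\frac{1+\Delta}\epsilon\log\frac1\epsilon)$ calls give an $\epsilon$-stationary pair.*

*(b) Suppose the outputs of $\mathrm{Resp}$ have bounded KL divergence from $\rho$, and $\mathbb E\,E(\mu,\mathrm{Resp}(\mu))\ge\sup_\nu E(\mu,\nu)-\epsilon_1$ for every input $\mu$. Then the sequential scheme makes $nT$ calls to $\mathrm{Resp}$ and achieves $\mathbb ED\le C(\frac\Delta n+\frac{\log T}T+\epsilon_1)$.*

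### 3.3. Query Complexity of Games

Let $\mathcal G_d$ consist of the payoffs $G\in C^2(\mathbb R^{2d})$ with $|G|,\|\nabla G\|,\|\nabla^2G\|_{\rm op}\le1$. The functional $J=\mathbb E_{\mu\otimes\nu}G$ satisfies Assumption 1 with $\Delta\le2$. Drawing $(\theta,\omega)\sim\mu\otimes\nu$ and returning $G(\cdot,\omega)$ and $G(\theta,\cdot)$ gives Assumption 2.

A *query* returns $G$ and $\nabla G$ at one point. An algorithm *solves the $(\epsilon,N,\delta)$ problem* for $G$ if its output is within total variation $\delta$ of $\mathbb E[(\mu\otimes\nu)^{\otimes N}]$ for some $\epsilon$-stationary random pair. That is, it returns $N$ samples from one such pair.

**Theorem 2.** *Let $\mathsf P$ be a suitable fixed polynomial in $d,1/\tau,1/\epsilon,N,\log(1/\delta)$. For every $G\in\mathcal G_d$, the $(\epsilon,N,\delta)$ problem can be solved with $\mathsf P\exp(\frac C\epsilon\log\frac1\epsilon)$ queries. If a specified player satisfies LSI($\alpha$), it can be solved with $\mathsf P/\alpha$ queries.*

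### 3.4. Lower Bound

The construction has three parts. Throughout, $\epsilon$ is small, $\tau\le\epsilon^{40}$, $d\ge\tau^{-3}$, and

$$2\le k\le\frac1{\epsilon\log(1/\epsilon)},\qquad M=2^k-1,\qquad d_0=\lceil\epsilon^{-9}\rceil,\qquad\lambda=\frac1{100}.$$

#### 3.4.1. A game with a restoring force

For an antisymmetric function $g$ on $\mathbb R^{d_0}\times\mathbb R^{d_0}$, define

$$F_\nu(x)=\mathbb E_{y\sim\nu}\nabla_xg(x,y)-\lambda x,$$

$$\mathcal S(\mu,\nu)=\mathbb E_\mu\min\{1,\|F_\nu\|^2\}+\mathbb E_\nu\min\{1,\|F_\mu\|^2\}.$$

Appendix C.1 builds $g$ from nearly orthogonal unit vectors. These include hidden vectors $e_1,\dots,e_M$ that encode *ranks*. Higher ranks beat lower ones, and rank $b$ reveals no rank beyond $b+1$. A target set $\mathcal T$ consists of the points at which rank $M$ is active.

A mixed strategy could spread over many ranks, making its pull toward each successor negligible. To prevent this, each rank also pulls the opponent toward its binary truncations, which many ranks share.

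**Proposition 2.** *The function $g$ is smooth, with $|g|\le2$ and $\|\nabla g\|,\|\nabla^2g\|_{\rm op}\le C$. If $\mu(\mathcal T),\nu(\mathcal T)\le\frac14$, then $\mathcal S(\mu,\nu)\ge c/(k\log k)$.*

#### 3.4.2. Generating the restoring force from entropy

Problem (1) has weight decay $\tau\ll\lambda$, and a bounded payoff cannot supply the force $-\lambda x$ everywhere. We obtain it from entropy.

Fix a small absolute constant $\sigma>0$. Set $n=\lceil\tau^{-2}\rceil$ and $\Omega=\sqrt{\sigma\lambda/\tau}$. Index the first $d_0n$ coordinates of $\theta$ as $\theta_{ij}$, and define

$$X_i(\theta)=\frac{\sqrt{2/n}}{\Omega}\sum_{j=1}^n\sin(\Omega\theta_{ij})\quad(i\le d_0),\qquad G_0(\theta,\omega)=-\sigma g(X(\theta),X(\omega)).$$

The Laplacian of $X_i$ is $-\Omega^2X_i$. Diffusion at temperature $\tau$ therefore gives $X$ the drift $-\sigma\lambda X$, however small $\tau$ is.

**Proposition 3.** *Let $D_0$ be the squared Wasserstein gradient for the payoff $G_0$. For all $\mu,\nu$,*

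$$\mathcal S(X_\#\mu,X_\#\nu)\le C\big(D_0(\mu,\nu)+d_0^2\sqrt\tau\big).$$

#### 3.4.3. Prescribing the log-Sobolev constant

We add a hidden region in which the game $G_0$ is switched off. It provides a route around every barrier, against every opponent.

Let $\zeta$ denote $d_0$ further coordinates of $\theta$. Fix a unit vector $v$ and a number $1\le\Lambda\le k$. Let $\chi_0$ be a fixed smooth nondecreasing function, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define

$$t(\zeta)=\langle v,\zeta\rangle-\sqrt{\tfrac{2\Lambda}{d_0}(1+\|\zeta\|^2)},\qquad\chi(\theta)=\chi_0(t(\zeta)),$$

$$G(\theta,\omega)=(1-\chi(\theta))(1-\chi(\omega))G_0(\theta,\omega)+2\sigma\big(\chi(\omega)-\chi(\theta)\big).\tag{2}$$

**Proposition 4.** *For a small enough absolute $\sigma$, both $G_0$ and $G$ lie in $\mathcal G_d$. In the game $G$, both players satisfy the LSI with constant $c\tau^2e^{-\Lambda-3\sqrt{2\Lambda}}$.*

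These three propositions give the lower bound.

**Theorem 3.** *There are absolute constants $c,\epsilon_0,L_0>0$ with the following property. Let $\epsilon\le\epsilon_0$, $0<\tau\le\epsilon^{40}$, $d\ge\tau^{-3}$ and $L:=\log(\tau^2/\alpha)\ge L_0$. Suppose a randomized algorithm makes at most $Q$ queries and solves the $(\epsilon,1,\epsilon)$ problem for every smooth $G\in\mathcal G_d$ in which both players satisfy LSI($\alpha$). Then*

$$Q+1\ \ge\ \min\left\{\frac{\epsilon\tau^2e^{-5\sqrt L}}{\alpha},\ \exp\Big(\frac c{\epsilon\log(1/\epsilon)}\Big)\right\}.$$

*This remains true if queries return derivatives of all orders.*

*Remark 1.* A dimension growing with $1/\tau$ is necessary. Run gradient descent on $G$ jointly in $(\theta,\omega)$, from the origin and with unit step. Within $4/\epsilon$ steps it finds a point of norm at most $4/\sqrt\epsilon$ with $\|\nabla G\|^2\le\epsilon$. Gaussians of covariance $\tau I$ centered there have $D\le C(\epsilon+\tau d+\tau^2/\epsilon)$. This is $O(\epsilon)$ when $\tau d\le\epsilon$.

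## 4. Applications

### 4.1. Zero-Sum Games

If $G$ depends on only one player, Lemma 1(a,b) telescopes, and $O(1/\epsilon)$ proximal steps give stationarity. In the regime of Theorem 3, and up to polynomial factors in $d,1/\tau,1/\epsilon$, the query complexities are therefore as follows.

| Problem | Cost of $\epsilon$-stationarity |
|---|---|
| One player, no LSI | $1$ |
| Two players, no LSI | $e^{\tilde\Theta(1/\epsilon)}$ |
| Two players, LSI($\alpha$) for one or for both | $\min\{\alpha^{-1+o(1)},\ e^{\tilde\Theta(1/\epsilon)}\}$ |

Decreasing $\epsilon$ only makes the task harder. For small $\tau$ and any $\epsilon\le\tau^{1/40}$, we may thus apply Theorem 3 at accuracy $\tau^{1/40}$. The exponent of $1/\alpha$ then remains optimal for $\alpha\ge\exp(-\tau^{-1/41})$. In particular, no algorithm has complexity $\mathrm{poly}(d,1/\tau,1/\epsilon)\,\alpha^{-\beta}$ with $\beta<1$.

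### 4.2. Mean-Field Neural Networks

Following Liu et al. (2025), consider

$$J(\mu,\nu)=\mathbb E_\xi\,\Phi\big(\langle\sigma_1(\xi,\cdot),\mu\rangle,\ \langle\sigma_2(\xi,\cdot),\nu\rangle,\ \xi\big).$$

Assume that $\Phi$ is convex-concave with bounded first and second derivatives, and that the activations are bounded together with two derivatives.

Here $V=\mathbb E_\xi[\partial_1\Phi\cdot\sigma_1(\xi,\cdot)]$, and similarly for $W$. The network outputs are bounded and $\mathsf W_2$-Lipschitz. After dividing $E$ by a constant depending only on these bounds, Assumption 1 holds and $\Delta$ is bounded. Sampling one data point $\xi$ gives Assumption 2. In the mean-field model, Theorem 1(a) therefore reaches stationarity from $e^{\tilde O(1/\epsilon)}$ data points, uniformly in $d$ and $\tau$.

## 5. Conclusion

In distributional minimization, stationarity requires no log-Sobolev inequality. In bounded smooth games, at low temperature and in high dimension, it costs essentially $\min\{1/\alpha,e^{\tilde\Theta(1/\epsilon)}\}$ queries.

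We have not optimized the exponent $40$. When $\tau>\epsilon^{40}$, our bounds do not determine the worst-case complexity without an LSI. For $\epsilon$ polynomially small in $\tau$, they leave a gap between $\exp(\tau^{-c})$ and $\exp(O(1/\tau))$.

## References

- Bakry, Gentil, Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.
- Balasubramanian, Chewi, Erdogdu, Salim, Zhang. Towards a theory of non-log-concave sampling. COLT, 2022.
- Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- Bernasconi, Castiglioni, Celli, Hollender. Min-max optimization requires exponentially many queries. arXiv:2605.13806, 2026.
- Cai, Daskalakis, Luo, Wei, Zheng. On tractable Φ-equilibria in non-concave games. arXiv:2403.08171, 2024.
- Carmon, Duchi, Hinder, Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
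- Chen, Chewi, Salim, Wibisono. Improved analysis for a proximal algorithm for sampling. COLT, 2022.
- Chewi, Wibisono. Complexity of non-log-concave sampling in Fisher information. arXiv:2605.15859, 2026.
- Dagan, Daskalakis, Fishelson, Golowich. From external to swap regret 2.0. STOC, 2024.
- Daskalakis, Skoulakis, Zampetakis. The complexity of constrained min-max optimization. STOC, 2021.
- Domingo-Enrich, Jelassi, Mensch, Rotskoff, Bruna. A mean-field analysis of two-player zero-sum games. NeurIPS, 2020.
- Dwivedi, Chen, Wainwright, Yu. Log-concave sampling: Metropolis-Hastings algorithms are fast. *JMLR*, 2019.
- Hazan, Koren. The computational power of optimization in online learning. STOC, 2016.
- Hsieh, Liu, Cevher. Finding mixed Nash equilibria of generative adversarial networks. ICML, 2019.
- Kaplan, Ligett, Mansour, Naor, Stemmer. Privately learning thresholds: closing the exponential gap. COLT, 2020.
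- Kim, Yamamoto, Oko, Yang, Suzuki. Symmetric mean-field Langevin dynamics for distributional minimax problems. ICLR, 2024.
- Lee, Shen, Tian. Structured logconcave sampling with a restricted Gaussian oracle. COLT, 2021.
- Liu, Liu, Gao, Li. Convergence of mean-field Langevin stochastic descent-ascent for distributional minimax optimization. ICML, 2025.
- Lu. Two-scale gradient descent ascent dynamics finds mixed Nash equilibria of continuous games. ICML, 2023.
- Mourrat, Pillaud-Vivien. Oscillating solutions to the mean-field Langevin descent-ascent flow. arXiv:2604.11134, 2026.
- Nouiehed, Sanjabi, Huang, Lee, Razaviyayn. Solving a class of non-convex min-max games using iterative first order methods. NeurIPS, 2019.
- Peng, Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. STOC, 2024.
- Seo, Shin, Monmarché, Choi. Local exponential stability of mean-field Langevin descent-ascent and associated particle system. arXiv:2602.01564, 2026.
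- Wang, Chizat. Local convergence of mean-field Langevin dynamics: from gradient flows to linearly monotone games. arXiv:2602.11999, 2026.

## A. Preliminary Results

We use the following standard facts. For (F1)–(F3), see Bakry et al. (2014).

**(F1)** An $a$-strongly log-concave measure $\pi$ satisfies $\frac a2\mathsf W_2^2(\cdot,\pi)\le\mathsf{KL}(\cdot|\pi)\le\frac1{2a}I(\cdot|\pi)$. A standard Gaussian conditioned on a convex set satisfies $\mathrm{Var}f\le\mathbb E\|\nabla f\|^2$.

**(F2)** (Holley–Stroock) If $|U|\le1$, then $\pi_U$ satisfies LSI($e^{-2/\tau}$).

**(F3)** (Rothaus) $\mathrm{Ent}(f^2)\le\mathrm{Ent}((f-\mathbb Ef)^2)+2\mathrm{Var}f$.

**(F4)** If $u$ is uniform on the unit sphere of $\mathbb R^{d_0}$ and $\|x\|=1$, then $\mathbb P(\langle u,x\rangle\ge s)\le e^{-d_0s^2/2}$ for $s\ge0$ (Ball, 1997).

**(F5)** Suppose $aI\preceq\nabla^2f\preceq2aI$ and a point within $a^{-1/2}$ of the minimizer is known. Then $\mathrm{poly}(d,\log\frac1\delta)$ evaluations of $f$ and $\nabla f$ give a sample within total variation $\delta$ of the density proportional to $e^{-f}$ (Dwivedi et al., 2019).

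## B. Proofs for Sections 3.2 and 3.3

*Proof of Lemma 1.* Under the measure proportional to $e^{-U/\tau}\tilde\rho$, the conditional law of $\theta$ given $z$ is $\kappa_U$. The chain rule for KL gives

$$\Psi_U(\kappa)-\Psi_U(\kappa_U)=\tau\,\mathbb E_m\mathsf{KL}\big(\kappa(\cdot|z)\,|\,\kappa_U(\cdot|z)\big).$$

Now (F1) proves (a). Taking $\kappa=\kappa^\mu$ and using that $U$ is 1-Lipschitz gives $K(\kappa_U)\le K(\kappa^\mu)+r-\frac92r^2$. This proves (c).

For (b), let $\varphi$ be the density of $N(0,\frac\tau{10}I)$ and put $f=(\mu*\varphi)/(\pi_U*\varphi)$. Then $\frac\tau{10}\nabla\log f(z)$ is the difference between the means of $\kappa^\mu(\cdot|z)$ and $\kappa_U(\cdot|z)$. Hence $\tau^2\mathbb E_m\|\nabla\log f\|^2\le100r^2$.

Moreover, $dP_U\mu/d\pi_U=\varphi*f$, and

$$\nabla\log(\varphi*f)(\theta^+)=\mathbb E[\nabla\log f(z)\mid\theta^+].$$

Differentiation under the integral is valid because $f$ and $\nabla f$ are $O(e^{2\|z\|^2})$, while $\varphi(z)\propto e^{-5\|z\|^2/\tau}$. Jensen's inequality proves (b). ∎

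*Proof of Proposition 1.* Integrating the first variation along the segment from $\mu$ to $\mu'$ and using Assumption 1 gives

$$|J(\mu',\nu)-J(\mu,\nu)-\langle V[\mu,\nu],\mu'-\mu\rangle|\le\mathsf W_2^2(\mu,\mu').\tag{3}$$

The same holds in the second argument. If $\|\nabla^2e\|_{\rm op}\le4$, Taylor expansion along an optimal coupling gives

$$|\langle e,\mu'-\mu\rangle|\le\tfrac12\|\nabla e\|_{L^2(\mu)}^2+\tfrac52\mathsf W_2^2(\mu,\mu').\tag{4}$$

All expectations below are finite, by Lemma 1(c) and the hypothesis on $\mathrm{Resp}$.

*Regret.* Put $\kappa_t=\kappa_{U_{t-1}}$ and $a_t=\mathsf d(\kappa_t,\kappa_{t+1})$. The function $U_t-U_{t-1}$ is $\frac2t$-Lipschitz. Lemma 1(a), applied to $U_{t-1}$, gives

$$\Psi_{U_t}(\kappa_t)-\Psi_{U_t}(\kappa_{t+1})\le\tfrac2ta_t-\tfrac92a_t^2\le t^{-2}.$$

Since $\Psi_{\hat V_t}=t\Psi_{U_t}-(t-1)\Psi_{U_{t-1}}$, summation yields

$$\frac1T\sum_t\Psi_{\hat V_t}(\kappa_t)\le\min_\kappa\Psi_{U_T}(\kappa)+C\frac{\log T}T\le\Psi_{U_T}(\kappa_{\hat V})+C\frac{\log T}T.\tag{5}$$

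*Descent.* Define

$$e_t=\hat V_t-V[\mu_t,\nu_t],\qquad\bar e=\frac1T\sum_te_t,\qquad e=\hat V-V[\mu,\bar\nu],\qquad r=\mathsf d(\kappa^\mu,\kappa_{\hat V}).$$

The variable $Y=\frac1T\sum_t\langle e_t,\mu_t-\mu\rangle$ has mean zero. By convexity,

$$J(\mu_t,\nu_t)\le J(\mu^+,\nu_t)+\langle V[\mu_t,\nu_t],\mu_t-\mu^+\rangle.$$

Combine this with (5), the inequality $\tau\mathsf{KL}(\mu_t|\rho)\le K(\kappa_t)$, and concavity in $\nu$. We obtain

$$\frac1T\sum_tE(\mu_t,\nu_t)\le J(\mu^+,\bar\nu)+K(\kappa_{\hat V})-\tau\mathsf{KL}(\bar\nu|\rho)+\langle\bar e,\mu^+-\mu\rangle-Y+C\frac{\log T}T.$$

By (3) and Lemma 1(a), the first three terms total at most $E(\mu,\bar\nu)-\frac72r^2-\langle e,\mu^+-\mu\rangle$. Orthogonality of martingale differences gives $\mathbb E\|\nabla(\bar e-e)\|_{L^2(\mu)}^2\le2/T$. Applying (4) to $\bar e-e$ gives

$$\mathbb E\,\frac1T\sum_tE(\mu_t,\nu_t)\le\mathbb E\,[E(\mu,\bar\nu)-r^2]+C\frac{\log T}T.\tag{6}$$

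*Ascent.* Let $s$ be the analogue of $r$ for the step from $\bar\nu$ to $\nu^+$, and put $e'=\hat W-W[\mu,\bar\nu]$. Lemma 1(a), (3) and (4) give

$$E(\mu,\nu^+)\ge E(\mu,\bar\nu)+s^2-\tfrac12\|\nabla e'\|_{L^2(\bar\nu)}^2,\tag{7}$$

and $\mathbb E\|\nabla e'\|_{L^2(\bar\nu)}^2\le1/T$.

*Stationarity.* By Lemma 1(b), Assumption 1 and $\|\nabla^2e\|_{\rm op}\le2$,

$$\tau I(\mu^+|\pi_{V[\mu^+,\nu^+]})^{1/2}\le10r+(r+s)+\|\nabla e\|_{L^2(\mu)}+2r.$$

The symmetric bound holds for $\nu^+$. Thus $\mathbb ED(\mu^+,\nu^+)\le C\,\mathbb E(r^2+s^2)+C/T$. Combining this with (6) and (7) finishes the proof. ∎

*Proof of Theorem 1.* (a) There are $T^{n-j}$ calls of $\mathrm{Resp}_j$. For $j\ge1$, each makes $2T$ oracle calls of its own, so the total is at most $4T^n$. Lemma 1(c) and convexity of KL bound all KL divergences in the run.

Let $A_j$ be the expected average of $E(\mu,\mathrm{Resp}_j(\mu))$ over the calls at level $j$. Let $D_j$ be the corresponding average of $D(\mu^+,\nu^+)$. Proposition 1 gives

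$$cD_j\le A_j-A_{j-1}+C\frac{\log T}T.$$

Sum over $j$ and use $A_n-A_0\le\Delta$. For the last claim, take $n\asymp(1+\Delta)/\epsilon$ and $T\asymp\frac1\epsilon\log\frac1\epsilon$.

(b) Put $E^*(\mu)=\sup_\nu E(\mu,\nu)$. By Proposition 1, each round decreases the expectation of $E^*$ by at least $c\,\mathbb ED-C\frac{\log T}T-\epsilon_1$. The total decrease is at most $\Delta$. ∎

*Proof of Theorem 2.* In the nested scheme, every potential is an average of at most $T$ sections of $\pm G$ at stored points. Any measure in the run can be sampled by starting from $\rho$, making uniform choices at mixtures, and taking at most $n+1$ proximal steps.

The mode of $\kappa_U(\cdot|z)$ is within distance one of $z/(1+\tau/10)$. Gradient descent reaches the accuracy required by (F5) in $O(\log\frac2\tau)$ steps. Implement each proximal step by (F5), with error $\delta$ divided by the total number of steps. Coupling the implemented run with the ideal run proves the first claim.

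For the second claim, assume by symmetry that the maximizing player satisfies LSI($\alpha$). By (F2), we may assume $\log(1/\alpha)\le2/\tau$. Define

$$\mathrm{Resp}(\mu)=\hat\nu:=\pi_{-\hat W},\qquad\hat W=\frac1B\sum_{i\le B}G(\theta_i,\cdot),\qquad\theta_i\overset{\rm iid}\sim\mu.$$

Let $W=\mathbb E\hat W$ and $\nu^*=\pi_{-W}$. Optimality of $\hat\nu$ for $\hat W$ gives

$$E^*(\mu)-E(\mu,\hat\nu)\le\langle\hat W-W,\hat\nu-\nu^*\rangle.$$

The term involving $\nu^*$ has mean zero, and $\mathsf{KL}(\hat\nu|\rho)\le2/\tau$. The Donsker–Varadhan inequality and Hoeffding's lemma give

$$\mathbb E\langle\hat W-W,\hat\nu\rangle\le\inf_{u>0}\Big(\frac2{\tau u}+\frac u{2B}\Big)=\frac2{\sqrt{\tau B}}.$$

Theorem 1(b) therefore applies with $B\asymp1/(\tau\epsilon^2)$ and polynomial $n,T$.

It remains to draw polynomially many samples from the measures $\hat\nu$. Each is the Gibbs response to an empirical measure, so it satisfies LSI($\alpha$). Lemma 1(a,b) gives, for $\nu'=P_{-\hat W}\nu$,

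$$\mathsf{KL}(\nu|\hat\nu)-\mathsf{KL}(\nu'|\hat\nu)\ge\tfrac9{200}\tau I(\nu'|\hat\nu)\ge\tfrac9{100}\alpha\tau\,\mathsf{KL}(\nu'|\hat\nu).$$

Since $\mathsf{KL}(\rho|\hat\nu)\le2/\tau$, total variation error $\delta'$ is reached in $O(\frac1{\alpha\tau}\log\frac2{\tau\delta'})$ steps. This cost is never nested, because later potentials use only stored points. Implementing the steps by (F5) and coupling as before completes the proof. ∎

## C. Proofs for Section 3.4

### C.1. Construction of $g$

**Dyadic intervals.** Let $\mathcal D$ be the family of dyadic intervals in $\{0,\dots,M\}$. For $1\le s\le M$, let $\ell(s)$ be the largest power of two dividing $s$, and set

$$B_s^-=[s-\ell(s),s),\qquad B_s^+=[s,s+\ell(s)),\q\quad$$

$$\mathcal A_s=\{B_s^+\}\cup\{I\in\mathcal D:I\subseteq B_s^-\}.$$

For any $b$, the indices $s$ with $b\in B_s^+$ are the at most $k$ nonzero binary truncations of $b$. Their intervals $B_s^-$ partition $[0,b)$, and their intervals $B_s^+$ are distinct and contain $b$. Consequently,

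$$\text{the families }\mathcal A_s\text{ with }b\in B_s^+\text{ are pairwise disjoint.}\tag{8}$$

**Coordinates.** Take unit vectors $e_i\in\mathbb R^{d_0}$, indexed by $\{1,\dots,M\}\sqcup\mathcal D$, such that

$$|\langle e_i,e_j\rangle|\le\epsilon^4\qquad(i\ne j).\tag{9}$$

Write $x_i=\langle e_i,x\rangle$. Choose a smooth $\psi$ that vanishes on $(-\infty,\epsilon]$, is positive afterwards, and has $0\le\psi''\le2$, with $\psi''=2$ on $[2\epsilon,\infty)$. Then

$$2(u-2\epsilon)_+\le\psi'(u)\le2u_+,\qquad(u-2\epsilon)_+^2\le\psi(u)\le u_+^2,\qquad(\psi')^2\le4\psi.$$

**Payoff.** A point $x$ defines a distribution over ranks by

$$Z=1+\sum_{s=1}^M\psi(x_s),\qquad p_0(x)=\frac1Z,\qquad p_s(x)=\frac{\psi(x_s)}Z.$$

With $b^+=\min\{b+1,M\}$, set

$$N_s(x)=\Big(\epsilon^2+x_s^2+\sum_{I\in\mathcal A_s}\psi(x_I)\Big)^{1/2},$$

$$f_b(x)=\frac1{\sqrt k}\sum_{I\ni b^+}x_I+\sum_{s:\,b^+\in B_s^+}x_sN_s(x),$$

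$$\hat g(x,y)=\sum_{a,b}p_a(x)p_b(y)\big[\operatorname{sign}(a-b)+\gamma f_b(x)-\gamma f_a(y)\big].$$

Let $\Pi$ be a smooth radial map into the ball of radius $2R$ that is the identity on the ball of radius $R\ge1$. We take its first two derivatives bounded by an absolute constant. Finally, define

$$g(x,y)=\hat g(\Pi x,\Pi y),\qquad\mathcal T=\{x:\langle e_M,\Pi x\rangle>\epsilon\}.$$

The absolute constants $R$ and $\gamma$ are chosen below, in that order. Then $\epsilon$ is taken small.

### C.2. Proof of Proposition 2

**Step 1: derivative bounds.** By (9), any set of at most $\epsilon^{-4}/2$ vectors $e_i$ has Gram matrix at most $\frac32I$. On the ball of radius $2R$, at most $24R^2\epsilon^{-2}$ coordinates therefore exceed $\epsilon/2$. Locally, $p$ and each $f_b$ depend only on these coordinates and at most $2k+1$ others. It thus suffices to bound derivatives with respect to the $\ell^2$ norm of the coordinates.

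The map $(x_s)\mapsto(\psi(x_s))$, from $\ell^2$ to $\ell^1$, has first derivative at most $2\sqrt Z$ and second derivative at most $2$. By the quotient rule, the first two derivatives of $p$, as a map into $\ell^1$, are bounded independently of $R$.

Next, $\|\nabla N_s\|\le1$ and $\|\nabla^2N_s\|_{\rm op}\le1/N_s$. The value, gradient and Hessian of $x_sN_s$ are therefore bounded by $N_s^2$, $2N_s$ and $3$. By (8), these terms of $f_b$ use disjoint coordinates, and their $N_s^2$ sum to at most $1+6R^2$. So $f_b$ and its first two derivatives are $O(R^2)$.

When $\gamma R^2$ is small, it follows that $|g|\le2$ and $\|\nabla g\|,\|\nabla^2g\|_{\rm op}\le C_1$, with $C_1$ independent of $R$. Set $R=(C_1+1)/\lambda$. Then $\|F_\nu(x)\|\ge1$ whenever $\|x\|\ge R$.

Choose $\gamma\le\frac12$ so small that, in addition, $\gamma|f_b|\le\frac1{32}$ and the coordinate gradient of $\gamma f_b$ has norm at most $\lambda/(8R)$.

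**Step 2: reduction to one point.** Put

$$q=\mathbb E_\nu p(\Pi y),\qquad A_a=\sum_bq_b\operatorname{sign}(a-b).$$

By antisymmetry, we may assume $\mathbb E_\mu\sum_ap_a(\Pi x)A_a\le0$. The integrand is at least $-1$, so Markov's inequality shows that it is at most $\frac14$ with probability at least $\frac15$. It suffices to prove

$$\|F_\nu(x)\|\ge\frac c{\sqrt{k\log k}}\quad\text{whenever }\|x\|<R\text{ and }\sum_ap_a(x)A_a\le\tfrac14.\tag{10}$$

Fix such an $x$. Let $r_a=A_a-\gamma\mathbb E_\nu f_a(\Pi y)$ and $\bar r=\sum_ap_a(x)r_a$. Let $h$ be the coordinate gradient of $\gamma\sum_bq_bf_b$ at $x$. Then $F_\nu(x)=\sum_ic_ie_i-\lambda x$, where

$$c_s=\frac{\psi'(x_s)}Z(r_s-\bar r)+h_s,\qquad c_I=h_I.$$

The vector $(c_i)$ is a $q$-average of vectors with bounded $\ell^2$ norm and $O(\epsilon^{-2})$ nonzero entries. Hence $\sum_i|c_i|=O(1/\epsilon)$, and (9) gives $\langle F_\nu(x),e_i\rangle=c_i-\lambda x_i+O(\epsilon^3)$. Every index set $S$ of size at most $24R^2\epsilon^{-2}$ thus satisfies

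$$\|(c_i-\lambda x_i)_{i\in S}\|\le\eta:=2\|F_\nu(x)\|+\epsilon.\tag{11}$$

We may assume $\eta\le\lambda/(8R)$, since otherwise (10) holds.

**Step 3: $Z\le26$.** On $S=\{s:x_s>\epsilon\}$, put $t_s=\psi(x_s)/\psi'(x_s)$. Convexity gives $0\le t_s\le x_s$, so $\|t\|\le2R$. Also,

$$\sum_st_sx_s\ge\frac{Z-1}2,\qquad\sum_st_s\frac{\psi'(x_s)}Z(r_s-\bar r)=p_0(\bar r-r_0)\le\frac3Z.$$

Testing (11) against $t$ gives

$$\frac{\lambda(Z-1)}2\le\frac3Z+2R(\|h\|+\eta)\le\frac3Z+\frac\lambda2.$$

Thus $Z^2-2Z\le600$, and $Z\le26$.

**Step 4: a dyadic estimate.** Let $b_*$ be the least rank with $q([0,b_*])\ge\frac34$. Since $q_M\le\nu(\mathcal T)\le\frac14$, we have $b_*<M$.

Set $s_1=b_*+1$ and $s_{j+1}=s_j+\ell(s_j)$, stopping before $2^k$. The at most $k$ intervals $B_{s_j}^+$ partition $(b_*,M]$. Their parents $I_j=B_{s_j}^-\cup B_{s_j}^+$ satisfy $I_i\subseteq B_{s_j}^-$ for $i<j$.

Let $q^+$ be the law of $b^+$ under $q$, and define

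$$m_j=q^+(B_{s_j}^+),\qquad\mathcal I_j=\{B_{s_j}^+,I_1,\dots,I_{j-1}\}\subseteq\mathcal A_{s_j},\qquad n_j^2=\sum_{I\in\mathcal I_j}q^+(I)^2.$$

Then $\sum_jm_j\ge\frac14$ and $q^+(I_i)\ge m_1+\dots+m_i$. We claim that

$$\sum_jm_j^2n_j^2\ge\frac{12^{-4}}{1+\log k}.\tag{12}$$

Let $j_0$ be the first index at which the partial sum of the $m_j$ reaches $\frac1{12}$. If $m_{j_0}\ge\frac1{12}$, that term alone proves (12). Otherwise, $\sum_{j>j_0}m_j\ge\frac1{12}$, and $n_j^2\ge(j-j_0)/144$ for $j>j_0$. Cauchy–Schwarz gives

$$\sum_{j>j_0}m_j^2(j-j_0)\ge\frac{12^{-2}}{1+\log k},$$

which proves (12).

**Step 5: conclusion.** Put $\eta'=\eta+2\epsilon\sqrt k$. For $s=s_j$ we have $A_s\ge\frac12$, so $r_s-\bar r\ge\frac3{16}$. By Step 3, the first term of $c_s$ is at least $\lambda(x_s-2\epsilon)_+$. Moreover,

$$h_s=\gamma m_j(N_s+x_s^2/N_s)\ge\gamma m_jN_s.$$

Thus $c_s-\lambda x_s\ge\gamma m_jN_s-2\epsilon$, and (11) yields

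$$\gamma\|(m_jN_{s_j})_j\|\le\eta'.\tag{13}$$

For an interval $I$,

$$c_I=\frac\gamma{\sqrt k}q^+(I)+\gamma\sum_{s:\,I\in\mathcal A_s}q^+(B_s^+)\frac{x_s\psi'(x_I)}{2N_s}.$$

By (8), the weights $q^+(B_s^+)$ in this sum total at most one. Therefore

$$c_I-\lambda x_I\ge\frac\gamma{\sqrt k}q^+(I)-(\gamma+\lambda)(x_I)_+\ge\frac\gamma{\sqrt k}q^+(I)-\sqrt{\psi(x_I)}-2\epsilon.$$

Applying (11) on $\mathcal I_j$ gives $\gamma n_j/\sqrt k\le N_{s_j}+\eta'$. Multiply by $\gamma m_j$, take the $\ell^2$ norm in $j$, and use (12) and (13):

$$\frac{\gamma^2}{144\sqrt{k(1+\log k)}}\le2\eta'.$$

Since $k\le1/(\epsilon\log\frac1\epsilon)$, we have $\epsilon\sqrt k=o(1/\sqrt{k\log k})$ as $\epsilon\to0$. This proves (10). ∎

### C.3. Proof of Proposition 3

In this proof, subscripts denote standard coordinates. Since $\mathcal S\le2$, we may assume $D_0\le1$. By antisymmetry, it suffices to treat $\mu$. Put

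$$\bar g=\mathbb E_\nu g(\cdot,X(\omega)),\qquad F=\nabla\bar g-\lambda x,$$

$$\mathsf R=-\sigma\nabla(\bar g\circ X)+\tau\theta+\tau\nabla\log\mu.$$

Then $\|\mathsf R\|_{L^2(\mu)}^2\le D_0$. The measure $\mu$ has finite second moment and finite Fisher information, which justifies the integrations by parts below.

Let a prime denote restriction to the first $d_0n$ coordinates. We have $\|\theta'+\nabla'\log\mu\|_{L^2(\mu)}\le C/\tau$. Expanding the square and integrating the cross term by parts gives

$$\mathbb E_\mu\|\theta'\|^2+\mathbb E_\mu\|\nabla'\log\mu\|^2\le C\tau^{-2}+2d_0n\le Cd_0n.\tag{14}$$

Consequently, if $\phi$ and its gradient are bounded by $C$, and $u$ is a vector field in these coordinates, then

$$|\mathbb E_\mu[\phi\operatorname{div}u]|\le C\sqrt{d_0n}\,\|u\|_{L^2(\mu)}.\tag{15}$$

Set $\beta=F/\sqrt{1+\|F\|^2}$. It is bounded and $C$-Lipschitz, and $\langle\beta,F\rangle\ge\|\beta\|^2\ge\frac12\min\{1,\|F\|^2\}$. The gradients $\nabla X_i$ are orthogonal, with

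$$\Gamma_i:=\|\nabla X_i\|^2=1+\frac1n\sum_j\cos(2\Omega\theta_{ij})\le2.$$

Test $\mathsf R$ against $w=\sum_i\beta_i(X)\nabla X_i$. Using $\tau\operatorname{div}\nabla X_i=-\sigma\lambda X_i$, we obtain

$$\mathbb E\langle\mathsf R,w\rangle=-\sigma\mathbb E\langle\beta,F\rangle+\sum_i\mathbb E\big[-\sigma\beta_i\,\partial_i\bar g\,(\Gamma_i-1)+\tau\beta_i\langle\theta,\nabla X_i\rangle-\tau\Gamma_i\,\partial_i\beta_i\big],$$

where $\beta,F,\bar g$ are evaluated at $X(\theta)$. We bound the three error terms for each $i$.

- The function $\Gamma_i-1$ is the divergence of the field on block $i$ with entries $\sin(2\Omega\theta_{ij})/(2\Omega n)$. This field has norm at most $1/(\Omega\sqrt n)$. By (15), the first term is $O(\sqrt{d_0}/\Omega)$.
- The function $\tau\langle\theta,\nabla X_i\rangle$ is the divergence of the field on block $i$ with entries
$$\tau\sqrt{2/n}\,\big(\Omega^{-1}\theta_{ij}\sin(\Omega\theta_{ij})+\Omega^{-2}\cos(\Omega\theta_{ij})\big).$$
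By (14), its $L^2(\mu)$ norm is $O(\tau\sqrt{d_0}/\Omega)$. By (15) and $\tau\sqrt n\le2$, the second term is $O(d_0/\Omega)$.
- The third term is $O(\tau)$.

Summing over $i$ and using $\|w\|^2\le2\|\beta\|^2$ gives

$$\sigma\mathbb E\|\beta\|^2\le\big(2D_0\,\mathbb E\|\beta\|^2\big)^{1/2}+Cd_0^2\sqrt\tau.$$

Young's inequality completes the proof. ∎

### C.4. Proof of Proposition 4

The Jacobian of $X$ has norm at most $\sqrt2$. The Hessians of the $X_i$ occupy disjoint blocks and have norm at most $\Omega\sqrt{2/n}\le1$. The first two derivatives of $\chi$ are bounded by absolute constants. With Proposition 2, this gives $G_0,G\in\mathcal G_d$ for small $\sigma$.

**The hidden region.** The function $t$ is concave, so $A=\{\zeta:t(\zeta)\ge1\}$ is convex. Since $\Lambda\le1/\epsilon$ and $d_0\ge\epsilon^{-9}$, it contains every $\zeta$ with

$$\langle v,\zeta\rangle\in[\sqrt{2\Lambda}+2,\sqrt{2\Lambda}+3],\qquad\|\zeta-\langle v,\zeta\rangle v\|^2\le d_0-1.$$

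Its Gaussian measure $p$ is therefore at least $ce^{-\Lambda-3\sqrt{2\Lambda}}$.

Write a strategy as $(\xi,\zeta)$. By (2) and $|G_0|\le2\sigma$, every Gibbs response of either player has the form

$$\pi\propto w\rho,\qquad w(\xi,\zeta)=e^{-(1-\chi)u(\xi)},\qquad u\ge0.$$

Thus $w\le1$, with equality when $\zeta\in A$. For $s<1$, the set $\{\zeta:w(\xi,\zeta)>s\}$ is convex and contains $A$.

**Poincaré inequality.** Let $f_A(\xi)$ be the Gaussian average of $f(\xi,\cdot)$ over $A$. For a convex set $S\supseteq A$, with corresponding average $f_S$, Jensen's inequality gives $(f_A-f_S)^2\le p^{-1}\int_S(f-f_S)^2d\rho$. By (F1),

$$\int_S(f-f_A)^2\,d\rho(\zeta)\le\frac2p\int_S\|\nabla_\zeta f\|^2\,d\rho(\zeta).$$

Integrating over the superlevel sets of $w$, and then over $\xi$, gives

$$\int(f-f_A)^2w\,d\rho\le\frac2p\int\|\nabla_\zeta f\|^2w\,d\rho.$$

The Gaussian Poincaré inequality in $\xi$, together with $\mathbf 1_A\le w\le1$, gives

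$$\int(f_A-\mathbb E_\rho f_A)^2w\,d\rho\le\int\|\nabla f_A\|^2d\rho\le\frac1p\int\|\nabla_\xi f\|^2w\,d\rho.$$

Hence $\mathrm{Var}_\pi f\le\frac4p\mathbb E_\pi\|\nabla f\|^2$.

**Log-Sobolev inequality.** We have $\pi=\pi_U$ with $|U|,\|\nabla U\|\le1$. For every $\mu$,

$$\mathsf{KL}(\mu|\pi)\le\mathsf{KL}(\mu|\rho)+\tfrac2\tau\le\tfrac12I(\mu|\rho)+\tfrac2\tau\le I(\mu|\pi)+\tfrac3{\tau^2}.$$

Equivalently, $\mathrm{Ent}_\pi(f^2)\le4\mathbb E_\pi\|\nabla f\|^2+3\tau^{-2}\mathbb E_\pi f^2$. By (F3) and the Poincaré inequality,

$$\mathrm{Ent}_\pi(f^2)\le\frac{24}{\tau^2p}\mathbb E_\pi\|\nabla f\|^2.$$

This is LSI($\tau^2p/12$). ∎

### C.5. Proof of Theorem 3

Set

$$k=\Big\lfloor\frac{c_1}{\epsilon\log(1/\epsilon)}\Big\rfloor,\qquad\Lambda=\min\{k,\ L-5\sqrt L\},$$

where $c_1\le1$ is chosen below. The construction uses $d_0(n+1)\le\tau^{-3}$ coordinates. For large $L_0$, Proposition 4 shows that both players satisfy LSI($\alpha$) whenever (9) holds.

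Suppose that $Q+1\le\min\{\epsilon e^\Lambda,M\}$. Draw $v$ and all the $e_i$ independently and uniformly from the sphere. By (F4), condition (9) fails with probability at most $18\cdot4^ke^{-d_0\epsilon^8/2}\le\epsilon$.

**The algorithm finds neither hidden set.** Define $G_0^{[j]}$ by replacing $\psi(x_s)$ with zero for all $s\ge j$ in the rank distribution $p$. Only $f_0,\dots,f_{j-1}$ then contribute. Thus $G_0^{[j]}$ depends on neither $v$ nor any $e_s$ with $s>j$.

Simulate the algorithm, answering its $j$th query with $G_0^{[j]}$. Treat its output as query $Q+1$. The $j$th query point is independent of $v$ and $(e_s)_{s\ge j}$.

Call the simulation *exposed* if, for some $j$, either component $\theta$ of that point satisfies

$$t(\zeta)\ge0\qquad\text{or}\qquad\langle e_s,\Pi X(\theta)\rangle\ge\epsilon\ \text{ for some }s\ge j.$$

By (F4), this has probability at most

$$2(Q+1)e^{-\Lambda}+2M^2e^{-d_0\epsilon^2/(8R^2)}\le3\epsilon.$$

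We can therefore fix vectors satisfying (9) for which the exposure probability, over the algorithm's randomness, is at most $4\epsilon$.

Without exposure, $G$ agrees with $G_0^{[j]}$ in a neighborhood of each query, so the real and simulated runs coincide. Both components of the output then avoid

$$\mathcal B=\{t(\zeta)\ge0\}\cup X^{-1}(\mathcal T).$$

Let $(\mu,\nu)$ be the $\epsilon$-stationary pair that the algorithm samples. The total variation guarantee gives

$$\mathbb E[\mu(\mathcal B)+\nu(\mathcal B)]\le10\epsilon.\tag{16}$$

**Contradiction.** The gradients of $G$ and $G_0$ agree when both arguments avoid $\mathcal B$, and both are bounded by one. Therefore

$$D_0\le2D+C\big(\mu(\mathcal B)+\nu(\mathcal B)\big).$$

Since $d_0^2\sqrt\tau\le\epsilon$, Proposition 3 and (16) give $\mathbb E\,\mathcal S(X_\#\mu,X_\#\nu)\le C\epsilon$.

On the other hand, (16) implies that $\mu(\mathcal B),\nu(\mathcal B)\le\frac14$ with probability at least $\frac12$. Proposition 2 then gives

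$$\mathbb E\,\mathcal S(X_\#\mu,X_\#\nu)\ge\frac c{k\log k}\ge\frac{c\,\epsilon}{c_1}.$$

Neither $c$ nor $C$ depends on $c_1$, so a small enough $c_1$ gives a contradiction.

Hence $Q+1>\min\{\epsilon e^\Lambda,M\}$. For small $\epsilon$ we have $\epsilon e^k\ge M$, and the stated bound follows. ∎
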